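\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\def\proof{\noindent{\bf Proof.}\enspace}
\def\qed{~~\hbox{\hskip 1pt \vrule width 4pt height 8pt depth 1.5pt\hskip 1pt}}
\spnewtheorem{thm}{Theorem}{\bf}{\it}
\spnewtheorem{prop}[thm]{Proposition}{\bf}{\it}
\spnewtheorem{cor}[thm]{Corollary}{\bf}{\it}
\spnewtheorem{lem}[thm]{Lemma}{\bf}{\it}
\spnewtheorem{defn}[thm]{Definition}{\bf}{\rm}

\newcommand{\bbn}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\PB}{\mathrm{PBTD}^+}
\newcommand{\NC}{\mathrm{NCTD}^+}
\newcommand{\Ldim}{\mathrm{Ldim}}

\begin{document}

\title{Bounded Collusion-Free Teachability from Positive Examples Is $\Sigma^1_1$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounded Teachability from Positive Examples}
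\institute{}
\maketitle

\begin{abstract}
We show that having finite positive preference-based teaching dimension and
having finite positive no-clash teaching dimension are $\Sigma^1_1$-complete
properties of uniformly r.e.\ families, and non-Borel properties of countable
families. Hence neither has a first-order characterisation like Angluin's
tell-tale condition. In the preference-based model, completeness holds even for
automatic families of VC dimension at most $3$, although learnability of
automatic families is decidable. In both models it is already $\Sigma^1_1$-hard
to tell dimension $1$ from dimension $\infty$. We also prove that first-order
characterisations do exist if the family has finite Littlestone dimension, or if
the $n$th set may receive $O(f(n))$ examples for an unbounded nondecreasing
function $f$.
\end{abstract}

\section{Introduction}

Angluin's theorem \cite{Ang80} is the prototype of a structural characterisation
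in learning theory. Computability aside, it says that a countable family $\cL$
can be identified from positive data in Gold's model \cite{Gold} iff every
$L\in\cL$ has a \emph{tell-tale}: a finite set $D\subseteq L$ such that no
$L'\in\cL$ satisfies $D\subseteq L'\subsetneq L$. The definition of learnability
quantifies over learners. The tell-tale condition is \emph{first-order}, in that
it quantifies only over numbers, finite sets and members of the family. For
\emph{automatic families} \cite{JLS12}, whose whole membership relation is
recognised by one finite automaton, it makes learnability decidable.

The complexity of an index set shows what form such a theorem can take. Beros
\cite{Ber14} computed it for several criteria of learning in the limit, and
Calvert \cite{Cal15} for PAC learning. Beros, Gao and Zilles \cite{BGZ16}, whose
work is our starting point, did the same for teaching. They placed finiteness of
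the teaching dimension \cite{GK95}, and of two variants of the recursive teaching
dimension \cite{ZLHZ11}, at or below $\Sigma^0_5$; see also \cite{Caro} on
undecidability. Those parameters are infinite on some very simple families, and
two stronger models have been developed. \emph{Preference-based teaching}
\cite{GRSZ17} was designed for infinite families. \emph{No-clash teaching}
\cite{KSZ19} is optimal among all models that are collusion-free in the sense of
Goldman and Mathias \cite{GM96}. When only positive examples are allowed, the
corresponding parameters are written $\PB$ and $\NC$. The earlier hardness
results we know of for these models concern finite classes \cite{KSZ19,GKMR25}.

Positive no-clash teaching is closely tied to Angluin's theorem. A countable
family has a non-clashing assignment of finite positive teaching sets iff all its
members have tell-tales \cite{MZ24,MPVZ26}. Teachability requires in addition a
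uniform bound on the size of the teaching sets, so one would expect a
quantitative tell-tale theorem. We prove that there is none.

\begin{enumerate}[(1)]
\item Given a finite automaton presenting a family $\cL$, the problem whether
$\PB(\cL)<\infty$ is $\Sigma^1_1$-complete. This remains true under the promise
that $\cL$ has VC dimension at most $3$ and that $\PB(\cL)$ is $1$ or $\infty$
(Theorem~\ref{thm:pb}).
\item For uniformly recursive families of regular languages, it is
$\Sigma^1_1$-hard to tell $\PB(\cL)=1$ from $\NC(\cL)=\infty$
(Theorem~\ref{thm:nc}). Teachability is therefore not Borel in either model, nor
in any model between them. Some of these families can be taught with one example
per set, and yet no hyperarithmetical collusion-free teacher achieves any
constant bound.
\item For families of finite Littlestone dimension, teachability in both models
is determined by the finite subfamilies, and the index sets are
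$\Sigma^0_4$-complete (Theorems~\ref{thm:ldim} and~\ref{thm:sigma4}). For every
unbounded nondecreasing $f$, teachability of the $n$th set with $O(f(n))$ examples
is determined by the finite subfamilies and the sizes of tell-tales
(Theorem~\ref{thm:growth}).
\end{enumerate}

The difficulty in (1) and (2) is that examples are shared. An example designed
for one set can be borrowed by every set that contains it, and the lower bounds
must hold against any constant number of examples. For (1) we use a lexicographic
power of a graph, in which a borrowed example helps in only one coordinate. For
(2) we use Ramsey's theorem to extract a branch of a tree from an arbitrary
bounded teacher. Two other ingredients are standard: recovering a branch from
upper bounds by K\"onig's lemma, and presenting computations by automatic
configuration graphs, as in \cite{KNRS07}.

\section{Preliminaries}

We follow \cite{Rog} for computability theory and \cite{BGZ16} for codes of
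families. Thus $L^e_j=\{x:\langle j,x\rangle\in W_e\}$, and
$\cL_e=\{L^e_j:j\in\bbn\}$ is the $e$th uniformly r.e.\ (u.r.e.) family. For
$X\subseteq\bbn$, the family $\cC_X$ is defined in the same way with $X$ in place
of $W_e$. All families are countable, and strings are identified with numbers by
an effective coding.

For $\sigma,\tau\in\bbn^*$, we write $\sigma\prec\tau$ if $\sigma$ is a proper
prefix of $\tau$. The entries of $\sigma$ are
$\sigma(0),\ldots,\sigma(|\sigma|-1)$, and $[0,n)=\{0,\ldots,n-1\}$. A
\emph{tree} is a subset of $\bbn^*$ closed under prefixes. A \emph{branch} is an
infinite sequence all of whose finite prefixes lie in the tree.

\begin{defn}
A set $A\subseteq\bbn$ is $\Sigma^1_1$ if there is an arithmetical predicate $R$
such that $e\in A\leftrightarrow(\exists f\colon\bbn\to\bbn)R(e,f)$. It is
$\Pi^1_1$ if its complement is $\Sigma^1_1$, and \emph{hyperarithmetical} if it is
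both. A function is hyperarithmetical if its graph is. Hardness and completeness
refer to many-one reductions.
\end{defn}

\noindent We need three classical facts; see \cite[Chapter 16]{Rog} and
\cite[Section 27]{Kec95}.

\begin{prop}\label{prop:classical}
\begin{enumerate}[(i)]
\item For every $\Sigma^1_1$ set $A$ there is a uniformly recursive sequence of
trees $S_e$ such that $e\in A$ iff $S_e$ has a branch. No $\Sigma^1_1$-complete
set is $\Pi^1_1$.
\item If $R$ is arithmetical, then the set of $e$ such that $R(e,f)$ holds for
some hyperarithmetical $f$ is $\Pi^1_1$.
\item The set of trees that have a branch is not Borel in $2^{\bbn^*}$.
\end{enumerate}
\end{prop}

\noindent The \emph{convolution} of a tuple of strings is obtained by writing them
on parallel tracks and padding the shorter ones on the right. A relation is
\emph{automatic} if the set of convolutions of its tuples is regular.

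\begin{defn}\cite{JLS12}
An \emph{automatic family} is a family $\{L_u:u\in I\}$ for which $I$ is regular
and the relation ``$u\in I$ and $x\in L_u$'' is automatic. It is presented by
automata for $I$ and for this relation.
\end{defn}

\noindent First-order statements about automatic relations are decidable
\cite{KN95}. The tell-tale condition is such a statement, because a tell-tale of
$L_u$ may be taken to consist of all its elements up to some length. For
automatic families the condition is equivalent to learnability by a recursive
learner \cite{Ang80,JLS12}.

The \emph{traces} of $\cL$ on a finite set $Y$ are the sets $L\cap Y$ with
$L\in\cL$. The set $Y$ is \emph{shattered} if all its subsets are traces, and the
\emph{VC dimension} is the supremum of the sizes of shattered sets. The
\emph{Littlestone dimension} \cite{Lit88} is defined as follows:
$\Ldim(\emptyset)=-1$; $\Ldim(\cL)\ge0$ iff $\cL\ne\emptyset$; and
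$\Ldim(\cL)\ge n+1$ iff there is an $x$ for which both $\{L\in\cL:x\in L\}$ and
$\{L\in\cL:x\notin L\}$ have Littlestone dimension at least $n$.

\section{Teaching}

Both models can be defined through one directed graph on the family.

\begin{defn}\cite{GRSZ17,KSZ19}
A \emph{teacher} for $\cL$ assigns to each $L\in\cL$ a finite set
$T(L)\subseteq L$. Its \emph{order} is $\sup_L|T(L)|$. Write $L\to_T L'$ if
$L\ne L'$ and $T(L)\subseteq L'$. The teacher is \emph{admissible} if $\to_T$ has
no cycle, and \emph{non-clashing} if $\to_T$ has no cycle of length $2$.

The \emph{positive preference-based teaching dimension} $\PB(\cL)$ is the least
order of an admissible teacher. The \emph{positive no-clash teaching dimension}
$\NC(\cL)$ is the least order of a non-clashing teacher. The value is $\infty$ if
there is no such teacher of finite order.
\end{defn}

\noindent A teacher $T$ is admissible iff there is a linear order $\lhd$ on $\cL$,
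called a \emph{preference order} for $T$, in which each $L$ is the first set
containing $T(L)$. It is non-clashing iff some learner outputs $L$ on every finite
sample $D$ with $T(L)\subseteq D\subseteq L$, which is the collusion-freeness
condition \cite{GM96,KSZ19}. Clearly $\NC(\cL)\le\PB(\cL)$.

Both properties of $T$ are preserved when the sets $T(L)$ are enlarged within
$L$, and when $T$ is restricted to a subfamily. If $T$ is non-clashing, then
$T(L)$ is a tell-tale of $L$, since $T(L)\subseteq L'\subsetneq L$ would give
$L\to_T L'\to_T L$.

We study the following index sets.
\begin{enumerate}[(i)]
\item $I_{PB}=\{e:\PB(\cL_e)<\infty\}$.
\item $I_{NC}=\{e:\NC(\cL_e)<\infty\}$.
\item $I_{Ldim}=\{e:\Ldim(\cL_e)<\infty\}$.
\item $I^{aut}_{PB}$, the set of presentations of automatic families $\cL$ with
$\PB(\cL)<\infty$.
\end{enumerate}

\begin{prop}\label{prop:upper}
$I_{PB}$, $I_{NC}$ and $I^{aut}_{PB}$ are $\Sigma^1_1$.
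\end{prop}

\proof
Represent a teacher for $\cL_e$ by a function $t$ from indices to codes of finite
sets, such that $L^e_i=L^e_j$ implies $t(i)=t(j)$. The statement that $t$
represents an admissible (or non-clashing) teacher of finite order is
arithmetical in $t$ and $e$. A u.r.e.\ code for an automatic family can be
computed from its presentation.\qed

\section{Positive Preference-Based Teaching Dimension}

We first turn a tree into an automatic graph, and then turn the graph into an
automatic family.

\begin{defn}
Let $\Gamma=(V,E)$ be a directed graph, and let $V_\infty$ be the set of vertices
of infinite out-degree. A \emph{pruning} of $\Gamma$ is obtained by deleting
finitely many outgoing edges at each vertex of $V_\infty$, and no other edges.
\end{defn}

\begin{lem}\label{lem:graph}
From a decision procedure for a tree $S$ one can compute automata for $V$,
$V_\infty$ and $E$, where $\Gamma_S=(V,E)$ is a directed graph with the following
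properties.
\begin{enumerate}[(a)]
\item Every vertex outside $V_\infty$ has at most one out-neighbour. A vertex with
an in-neighbour in $V_\infty$ has no other in-neighbour.
\item Every cycle has length at least $3$ and meets $V_\infty$.
\item $\Gamma_S$ has an acyclic pruning iff $S$ has a branch.
\end{enumerate}
\end{lem}

\proof
We use a register machine with registers $r_1,\ldots,r_c$. Its ordinary lines
carry the usual deterministic instructions for incrementing, decrementing and
testing for zero. There are two special lines. Line $0$ \emph{guesses} a number,
stores it in $r_1$ and passes to the ordinary line $1$, which is entered in no
other way. The other special line is the \emph{restart} line.

The program keeps the list of its guesses in $r_2$, under a bijective coding in
which $0$ codes the empty list. After guessing $a_n$, it appends $a_n$ to the list
$a_0,\ldots,a_{n-1}$ and tests whether
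\begin{equation}\label{eq:test}
\text{some $\tau\in S$ of length $n+1$ satisfies $\tau(i)\le a_i$ for all $i\le n$.}
\end{equation}
This is a finite search. If it succeeds, the program clears every register except
$r_2$ and goes to line $0$. Otherwise it goes to the restart line.

The vertices are all tuples $(q,t,r_1,\ldots,r_c)$, where $q$ is a line and
$t\in\bbn$ is a clock. Let $v_0=(0,0,0,\ldots,0)$. The edges are as follows.
\begin{itemize}
\item A vertex at an ordinary line has one outgoing edge, which executes the
instruction and increases $t$ by $1$.
\item The vertex $(0,t,0,r_2,\ldots,r_c)$ has an edge to
$(1,t+1,a,r_2,\ldots,r_c)$ for every $a\in\bbn$. These vertices form $V_\infty$.
A vertex at line $0$ with $r_1\ne0$ has no outgoing edge.
\item A vertex at the restart line has one outgoing edge, to $v_0$.
\end{itemize}
Write a vertex as the letter $q$ followed by the convolution of the unary codes of
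$t,r_1,\ldots,r_c$. Equality, successor and zero tests are automatic in unary, so
automata for $V$, $V_\infty$ and $E$ can be computed.

Property (a) is immediate. All edges except the restart edges increase the clock.
Hence every cycle contains a vertex at the restart line, then $v_0$, then a vertex
at line $1$. This gives (b).

Suppose that $P$ is a branch of $S$. At each vertex of $V_\infty$ at which $r_2$
codes a list of length $n$, delete the edges that guess a number below $P(n)$. On
every remaining path from $v_0$, the prefixes of $P$ witness (\ref{eq:test}). So no
such path reaches the restart line, and the pruning is acyclic.

Conversely, take an acyclic pruning and follow its edges from $v_0$. An outgoing
edge is always available, and the restart line is never reached. We thus obtain
guesses $a_0,a_1,\ldots$ satisfying (\ref{eq:test}) for all $n$. By K\"onig's
lemma, $S$ has a branch.\qed

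\medskip
\noindent The members of our family are indexed by the nonempty finite sequences
$u=(u_1,\ldots,u_m)\in V^+$. Such an index is written as the string
$u_1\$u_2\$\cdots u_m\$$, where $\$$ is a new letter. Let $\|u\|_j$ be the length
of $u_1\$\cdots u_j\$$. Two indices \emph{split at $j$} if both have at least $j$
entries and the $j$th entry is the first in which they differ.

\begin{defn}\label{defn:family}
For $w\in V^+$ and $b\in\bbn$, let $B_j(w,b)$ be the set of all $u\in V^+$ such
that
\[
\text{$u$ and $w$ split at $j$,}\qquad (w_j,u_j)\in E,\qquad
\text{and}\quad (w_j\notin V_\infty \text{ or } \|u\|_j>b).
\]
Define $\cA_S=\{L_u:u\in V^+\}$, where
\[
L_u=\{(w,b)\in V^+\times\bbn : u=w \text{ or } u\in B_j(w,b)\text{ for some }j\}.
\]
\end{defn}

\noindent Whether $u\in B_j(w,b)$ depends only on $b$ and on the first $j$ entries
of $u$ and $w$. Moreover, $B_j(w,b)$ shrinks as $b$ grows. We use these two
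observations repeatedly.

\begin{lem}\label{lem:aut}
$\cA_S$ is an automatic family of VC dimension at most $3$, and a presentation of
it can be computed from a decision procedure for $S$.
\end{lem}

\proof
Code $(w,b)$ as the convolution of $w$ and $1^b$. If $u$ and $w$ split at $j$, then
their $j$th entries start at the same position. A nondeterministic automaton
guesses this position, and checks that it starts an entry and that the strings
agree before it. It then runs the automata for $E$ and $V_\infty$, treating each
track as padding from its next $\$$ onwards. Since $E$ has no loops, acceptance
implies $u_j\ne w_j$. The test $\|u\|_j>b$ compares the position of a $\$$ with the
end of $1^b$. So the membership relation is automatic, effectively.

To bound the VC dimension, append to every index a last entry $\dashv$, regarded
as an isolated vertex. This changes no $L_u$, and now any two distinct indices
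split. For a prefix $\pi$ of an index, let $[\pi]$ be the set of indices extending
$\pi$. The observations above give the following.
\begin{enumerate}[(A)]
\item If $w,w'\in[\pi]$, $b\le b'$ and $u\notin[\pi]$, then $(w',b')\in L_u$
implies $(w,b)\in L_u$.
\item If $w\notin[\pi]$, then $(w,b)$ lies in all or none of the sets $L_u$ with
$u\in[\pi]$.
\end{enumerate}
Suppose that four points $x_i=(w^i,b_i)$, $1\le i\le4$, are shattered. The $w^i$
are distinct, because every set containing $(w,b')$ contains $(w,b)$ for all
$b\le b'$.

No $[\pi]$ contains exactly two or three of the $w^i$. Otherwise we could assume
that $w^1,w^2\in[\pi]$, $w^3\notin[\pi]$ and $b_1\le b_2$. By (A), every $L_u$ that
contains $x_2$ and omits $x_1$ would have $u\in[\pi]$. By (B), all these sets would
agree on $x_3$, which contradicts shattering.

Now let $\pi$ be the longest common prefix of the $w^i$. Then $w^i\in[\pi v_i]$ for
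four distinct vertices $v_i$. We count the traces of size $3$. By (A), the traces
of the $L_u$ with $u\notin[\pi]$ form a chain, so at most one of them has size $3$.
For a fixed vertex $v$, the traces of the $L_u$ with $u\in[\pi v]$ agree, by (B), on
every $x_i$ with $v_i\ne v$. So again at most one of them has size $3$. If one does,
then at least two of the $v_i$ are in-neighbours of $v$. By
Lemma~\ref{lem:graph}(a), these two have no other out-neighbour. Hence this happens
for at most two vertices $v$. There are thus at most three traces of size $3$,
whereas shattering requires four.\qed

\begin{lem}\label{lem:yes}
The sets $L_u$ are pairwise distinct, $\NC(\cA_S)=1$, and $\PB(\cF)\le1$ for every
finite $\cF\subseteq\cA_S$. If $\Gamma_S$ has an acyclic pruning, then
$\PB(\cA_S)=1$.
\end{lem}

\proof
If $u\ne w$, $(w,0)\in L_u$ and $(u,0)\in L_w$, then $\Gamma_S$ has a cycle of
length $2$, contrary to Lemma~\ref{lem:graph}(b). So the $L_u$ are distinct, and
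$T(L_w)=\{(w,0)\}$ is non-clashing. A family with two or more members has no
non-clashing teacher of order $0$.

Given an acyclic pruning, extend its edge relation to a linear order on $V$, and
order $V^+$ lexicographically. For each $w$, only finitely many edges leaving the
entries of $w$ have been deleted, and all of them leave $V_\infty$. So for
sufficiently large $b$, the edge $(w_j,u_j)$ belongs to the pruning whenever
$u\in B_j(w,b)$. For such a $b$, the first set containing $(w,b)$ is $L_w$.

For a finite subfamily, start instead from the graph obtained by deleting all
edges that leave $V_\infty$. It is acyclic by Lemma~\ref{lem:graph}(b). The same
argument applies when $b$ exceeds the string lengths of all indices of the
subfamily.\qed

\medskip
\noindent The next lemma shows that borrowing examples does not help.

\begin{lem}\label{lem:no}
If $\Gamma_S$ has no acyclic pruning, then $\PB(\cA_S)=\infty$.
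\end{lem}

\proof
Let $T$ be an admissible teacher with preference order $\lhd$, which we regard as
an order on $V^+$. Fix $m\ge1$. We find a $w\in V^m$ with $|T(L_w)|\ge m$. Call
$w\in V^m$ \emph{blocked at $j$} if for every $b$ there is a $u\in B_j(w,b)$ with
$u\lhd w$.

We claim that for all $1\le j\le m$ and $\pi\in V^{j-1}$ there is a $v\in V$ such
that every $w\in V^m$ extending $\pi v$ is blocked at $j$. Suppose not. Then for
each $v\in V$ there are an extension $w^v\in V^m$ of $\pi v$ and a number $b_v$ such
that $w^v\lhd u$ for all $u\in B_j(w^v,b_v)$. Delete from $\Gamma_S$ every edge
$(v,v')$ with $v\in V_\infty$ and $\|\pi v'\|_j\le b_v$. There are only finitely
many strings of each length, so this is a pruning. For each remaining edge
$(v,v')$ we have $w^{v'}\in B_j(w^v,b_v)$, and hence $w^v\lhd w^{v'}$. The pruning
is therefore acyclic, a contradiction.

Applying the claim for $j=1,\ldots,m$ in turn gives a $w\in V^m$ that is blocked
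at every $j\le m$. Suppose that $|T(L_w)|<m$. For each $(w',b')\in T(L_w)$ with
$w'\ne w$, there is exactly one $j'$ such that $w\in B_{j'}(w',b')$. Choose
$j\le m$ different from all these $j'$, and choose $b$ at least as large as every
$b'$ occurring in $T(L_w)$. Take $u\in B_j(w,b)$ with $u\lhd w$, and consider any
$(w',b')\in T(L_w)$.
\begin{description}
\item[Case (i):] $w'=w$ or $j<j'$. Then $w$ and $w'$ have the same first $j$
entries, so $u\in B_j(w',b')$.
\item[Case (ii):] $j>j'$. Then $u$ and $w$ have the same first $j'$ entries, so
$u\in B_{j'}(w',b')$.
\end{description}
In both cases $(w',b')\in L_u$. Thus $T(L_w)\subseteq L_u$ although $u\lhd w$, a
contradiction.\qed

\begin{thm}\label{thm:pb}
$I^{aut}_{PB}$ and $I_{PB}$ are $\Sigma^1_1$-complete. More precisely, for every
$\Sigma^1_1$ set $A$ one can compute from $e$ a presentation of an automatic
family $\cA$ such that
\[
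\PB(\cA)=\begin{cases}1&\text{if $e\in A$;}\\ \infty&\text{if $e\notin A$.}\end{cases}
\]
In both cases $\cA$ has VC dimension at most $3$, $\NC(\cA)=1$, and $\PB(\cF)\le1$
for every finite $\cF\subseteq\cA$.
\end{thm}

\proof
Take $S_e$ from Proposition~\ref{prop:classical}(i), put $\cA=\cA_{S_e}$, and apply
Lemmas~\ref{lem:graph}, \ref{lem:aut}, \ref{lem:yes} and~\ref{lem:no}. The upper
bounds are in Proposition~\ref{prop:upper}.\qed

\section{Positive No-Clash Teaching Dimension}

The obstruction in the preceding section is a long cycle, and a non-clashing
teacher may have long cycles. A second construction rules out all collusion-free
teachers of finite order. We do not claim that the resulting families are
automatic or have finite VC dimension.

Let $S$ be any tree, and let $g$ be a finite or infinite sequence of numbers. Call
a finite set $A$ of positions of $g$ \emph{$g$-good} if $A=\emptyset$, or if there
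is a $\tau\in S$ of length $\max A+1$ such that
\[
\tau(l)\le g(i)\qquad\text{whenever $l\le i$ and $i\in A$.}
\]
Subsets of $g$-good sets are $g$-good, and goodness depends only on the entries of
$g$ up to $\max A$. It can be decided with finitely many queries to $S$, since all
entries of $\tau$ are at most $g(\max A)$.

\begin{defn}\label{defn:B}
The domain consists of the triples $(w,b,A)$ with $w\in\bbn^*$, $b\in\bbn$ and
$A\subseteq[0,|w|)$. For $g\in\bbn^*$, put $(w,b,A)$ into $L_g$ iff one of the
following holds.
\begin{enumerate}[(1)]
\item $g=w$.
\item Neither of $g$ and $w$ is a prefix of the other, and $g$ has the larger entry
at the first position where they differ.
\item $w\prec g$ and $g(|w|)\ge b$.
\item $g\prec w$, and either $|g|\notin A$ or $A\cap[0,|g|)$ is not $g$-good.
\end{enumerate}
Let $\cB_S=\{L_g:g\in\bbn^*\}$.
\end{defn}

\noindent Informally, the set $L_w$ uses $b$ to rule out the extensions of $w$ that
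continue with a small entry. It uses $A$ to rule out prefixes of $w$, and it can
rule out many of them at once only if $S$ provides a witness.

\begin{thm}\label{thm:nc}
For every tree $S$, the sets $L_g$ are pairwise distinct regular languages, and
an automaton for $L_g$ is computable from $g$ with oracle $S$, uniformly in $S$.
Moreover:
\begin{enumerate}[(i)]
\item Every member of $\cB_S$ has a one-element tell-tale, and $\PB(\cF)\le1$ for
every finite $\cF\subseteq\cB_S$.
\item If $S$ has a branch, then $\PB(\cB_S)=\NC(\cB_S)=1$.
\item If $S$ has no branch, then $\PB(\cB_S)=\NC(\cB_S)=\infty$.
\end{enumerate}
In particular, $I_{NC}$ is $\Sigma^1_1$-complete.
\end{thm}

\proof
Code $(w,b,A)$, where $|w|=n$, by the string
$0^{w(0)}c_0\cdots0^{w(n-1)}c_{n-1}0^b$, with $c_i=2$ if $i\in A$ and $c_i=1$
otherwise. This is a bijection onto $\{0,1,2\}^*$. Membership in $L_g$ depends only
on the first $|g|+1$ (possibly empty) blocks of zeros and on the letters, if any,
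that end them. The lengths of these blocks need only be counted until they exceed
all entries of $g$. This yields the required automata.

For $p\colon\bbn\to\bbn$, define a linear order $\lhd_p$ on $\bbn^*$ as follows:
append to each $g$ the entry $p(|g|)-\frac12$, and compare the resulting sequences
lexicographically. Put
\[
A_p(w)=\{i<|w|:w(i)\ge p(i)\}\qquad\text{and}\qquad x_p(w)=(w,\,p(|w|),\,A_p(w)).
\]
If $A_p(w)$ is $w$-good, then for all $g$,
\begin{equation}\label{eq:order}
x_p(w)\in L_g\quad\leftrightarrow\quad g=w\text{ or }w\lhd_p g.
\end{equation}
Indeed, for $w\prec g$ both sides say that $g(|w|)\ge p(|w|)$. For $g\prec w$ both
sides say that $w(|g|)<p(|g|)$. The remaining cases follow directly from clauses
(1) and (2).

\smallskip
(i) Given finitely many indices, let $p$ be a constant larger than all their
entries. Then $A_p(w)=\emptyset$ for each of them. By (\ref{eq:order}), their sets
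are distinct, and $L_w$ is the $\lhd_p$-first one containing $x_p(w)$.

We next show that $\{(g,0,\emptyset)\}$ is a tell-tale of $L_g$. Suppose that
$h\ne g$ and $(g,0,\emptyset)\in L_h$. If $h\prec g$, then
$(h,g(|h|)+1,\emptyset)\in L_h\setminus L_g$. If $g\prec h$, then
$(h,0,\{|g|\})\in L_h\setminus L_g$. Otherwise $h$ has the larger entry at the first
difference, and $(h,0,\emptyset)\in L_h\setminus L_g$. In every case
$L_h\not\subseteq L_g$.

\smallskip
(ii) Let $P$ be a branch, and put $p(i)=\max\{P(0),\ldots,P(i)\}$. The prefixes of
$P$ witness that $A_p(w)$ is $w$-good for every $w$. By (\ref{eq:order}), the
teacher $T(L_w)=\{x_p(w)\}$ has preference order $\lhd_p$.

\smallskip
(iii) Let $T$ be a non-clashing teacher of order $k<\infty$. We construct a branch
of $S$. Define $G\colon\bbn\to\bbn$ by recursion. Given
$g_n=(G(0),\ldots,G(n-1))$, let $G(n)$ be larger than $b$ and than all entries of
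$w$, for every $(w,b,A)\in T(L_{g_n})$.

Let $i<n$. If $w$ neither equals nor extends $g_i$, then $L_{g_i}$ and $L_{g_n}$
agree on $(w,b,A)$, because clause (2) or (3) decides both memberships in the same
way. It follows that
\[
T(L_{g_i})\subseteq L_{g_n}.
\]
Indeed, the only other elements $(w,b,A)$ of $T(L_{g_i})$ have $w=g_i$ or
$g_i\prec w$. By the choice of $G(i)$, they lie in $L_{g_n}$ by clause (3) or
clause (2), respectively.

Since $T$ is non-clashing, some $(w,b,A)\in T(L_{g_n})$ is missing from $L_{g_i}$.
By the preceding paragraph and clause (1), this element satisfies $g_i\prec w$.
Clause (4) fails for it, so
\begin{equation}\label{eq:missing}
i\in A\qquad\text{and}\qquad A\cap[0,i)\text{ is $G$-good.}
\end{equation}
List each $T(L_{g_n})$ in some order, and colour the pair $i<n$ with the position
in that list of an element missing from $L_{g_i}$. There are at most $k$ colours.
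By Ramsey's theorem, there is an infinite set $H$ all of whose pairs have the same
colour.

Take $i<n$ in $H$, and let $(w,b,A)$ be the element of $T(L_{g_n})$ at the position
given by this colour. It is missing from $L_{g_{i'}}$ for every
$i'\in H\cap[0,n)$. By (\ref{eq:missing}), we have $H\cap[0,i)\subseteq A\cap[0,i)$,
and the latter set is $G$-good. Thus $H\cap[0,i)$ is $G$-good for every $i\in H$.

Let $h_l$ be the least element of $H$ that is at least $l$. We have shown that $S$
contains arbitrarily long sequences $\tau$ with $\tau(l)\le G(h_l)$ for all
$l<|\tau|$. By K\"onig's lemma, $S$ has a branch.

\smallskip
The completeness of $I_{NC}$ now follows from
Propositions~\ref{prop:classical}(i) and~\ref{prop:upper}.\qed

\medskip
\noindent A first-order condition on $\cC_X$ defines a Borel set of $X$, and so
does any countable Boolean combination of such conditions. The next corollary
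therefore excludes all characterisations of this kind.

\begin{cor}\label{cor:borel}
Let $M$ be any parameter with $\NC(\cL)\le M(\cL)\le\PB(\cL)$ for all $\cL$. Then
$\{e:M(\cL_e)<\infty\}$ is $\Sigma^1_1$-hard, and $\{X:M(\cC_X)<\infty\}$ is not
Borel. The same holds with ``$\le d$'' in place of ``$<\infty$'', for each fixed
$d\ge1$.
\end{cor}

\proof
By Theorem~\ref{thm:nc}, $M(\cB_S)$ is $1$ if $S$ has a branch and $\infty$
otherwise. A set $X$ with $\cC_X=\cB_S$ is uniformly computable from $S$, and so
depends continuously on $S$. Apply Proposition~\ref{prop:classical}(i)
and~(iii).\qed

\begin{cor}\label{cor:hyp}
\begin{enumerate}[(i)]
\item Some automatic family of VC dimension at most $3$ has $\PB=1$, but has no
hyperarithmetical admissible teacher of finite order.
\item Some uniformly recursive family of regular languages has $\PB=1$, but has no
hyperarithmetical non-clashing teacher of finite order.
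\end{enumerate}
\end{cor}

\proof
Let $A$ be $\Sigma^1_1$-complete, with trees $S_e$ as in
Proposition~\ref{prop:classical}(i). Let $A'$ be the set of $e$ for which
$\cA_{S_e}$ has a hyperarithmetical admissible teacher of finite order. Then
$A'\subseteq A$, and $A'$ is $\Pi^1_1$ by Proposition~\ref{prop:classical}(ii).
Hence there is an $e\in A\setminus A'$, and $\cA_{S_e}$ satisfies (i). For (ii), use
$\cB_{S_e}$ and non-clashing teachers.\qed

\section{Two Arithmetical Cases}

By Theorem~\ref{thm:pb}, bounding the VC dimension by $3$ does not make
preference-based teachability any simpler. Bounding the Littlestone dimension
does, in both models. The proof combines a compactness argument with the
dimension-reduction step of \cite{Lit88}.

\begin{thm}\label{thm:ldim}
Suppose that $\Ldim(\cL)\le\ell<\infty$ and that $\PB(\cF)\le k$ for every finite
$\cF\subseteq\cL$. Then $\PB(\cL)\le k(\ell+1)$. The same holds with $\NC$ in place
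of $\PB$.
\end{thm}

\proof
We begin with a claim. Let $L$ be a set, and let $\cW$ be a family of Littlestone
dimension $d<\infty$. Suppose that for every nonempty finite $\cW_0\subseteq\cW$,
some element of $L$ lies in no member of $\cW_0$. Then some subset of $L$ of size
at most $d+1$ is contained in no member of $\cW$.

This is trivial for $d=-1$. For $d\ge0$, take a finite $\cW_0\subseteq\cW$ of
Littlestone dimension $d$, and an $x\in L$ lying in no member of $\cW_0$. The
members of $\cW$ that omit $x$ form a family of dimension $d$. Hence those that
contain $x$ form a family of dimension less than $d$. Apply induction to the
latter family and add $x$. This proves the claim.

Write $\cL$ as an increasing union of finite families $\cF_n$. Let $T_n$ be an
admissible (or non-clashing) teacher for $\cF_n$ of order at most $k$, and list
each $T_n(L)$ in some order. For $L,L'\in\cF_n$, let $c_n(L,L')$ be the position of
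the first element of $T_n(L)$ missing from $L'$. Put $c_n(L,L')=0$ if there is no
such element. By passing to a subsequence, we may assume that for each pair the
value $c_n(L,L')\in\{0,\ldots,k\}$ is eventually constant, with limit $c(L,L')$.

For each $L$ and $1\le i\le k$, the family $\{L':c(L,L')=i\}$ satisfies the
hypothesis of the claim: for finitely many $L'$, take the $i$th element of $T_n(L)$
with $n$ large. Let $T(L)$ be the union of the $k$ sets given by the claim. Then
$|T(L)|\le k(\ell+1)$. If $L\to_T L'$, then $c(L,L')=0$, so $L\to_{T_n}L'$ for all
large $n$. Hence every cycle of $\to_T$ is a cycle of some $\to_{T_n}$, and $T$ is
admissible (or non-clashing).\qed

\begin{thm}\label{thm:sigma4}
$I_{PB}\cap I_{Ldim}$ and $I_{NC}\cap I_{Ldim}$ are $\Sigma^0_4$-complete.
\end{thm}

\proof
The statement $\Ldim(\cL_e)\le\ell$ is $\Pi^0_2$. For a finite set $F$ of indices,
consider the statements ``$L^e_i=L^e_j$'' and ``some subset of $L^e_i$ of size at
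most $k$ is contained in no $L^e_j$ with $j\in J$'', where $i,j\in F$ and
$J\subseteq F$. They are $\Pi^0_2$ and $\Sigma^0_2$, respectively. Their truth
values effectively determine whether $\{L^e_i:i\in F\}$ has dimension at most $k$,
in either model. So it is $\Pi^0_3$ to say that all finite subfamilies have
dimension at most $k$. By Theorem~\ref{thm:ldim}, both index sets are $\Sigma^0_4$.

Every $\Sigma^0_4$ predicate can be written as
\[
P(e)\leftrightarrow(\forall^\infty n)(\forall a)[W_{h(e,n,a)}\text{ is finite}]
\]
with $h$ recursive, where $\forall^\infty$ means ``for all but finitely many''. For
each $n\ge2$ and each $a$, take a separate copy of the domain
$\{1,\ldots,n\}\cup(\{0,\ldots,n\}\times\bbn)$. On it define the \emph{component}
$\{K_0,\ldots,K_n\}$, where
\[
K_i=(\{1,\ldots,n\}\setminus\{i\})\ \cup\ \{(j,y): j=i\text{ or }y<|W_{h(e,n,a)}|\}.
\]
The union $\cL$ of all components is u.r.e., uniformly in $e$. Each point lies in
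all, all but one, or exactly one of the sets of its component. So each component
has Littlestone dimension at most $1$, and $\Ldim(\cL)\le2$.

If $W_{h(e,n,a)}$ is finite, then each $K_i$ has an element that lies in no other
set, and one example suffices. If it is infinite, then $K_i=K_0\setminus\{i\}$ for
$i\ge1$. In that case every tell-tale of $K_0$ has at least $n$ elements, and
$T(K_i)=\{1,\ldots,n\}\setminus\{i\}$ is admissible. These teaching sets are
nonempty and the components have disjoint domains. Hence each of $\PB(\cL)$ and
$\NC(\cL)$ is finite iff $P(e)$ holds.\qed

\medskip
\noindent Finally, we return to arbitrary families and let the teaching sets grow.
Let $L_0,L_1,\ldots$ list an infinite family $\cL$ without repetitions. Call a
teacher \emph{$f$-bounded} if $|T(L_n)|\le f(n)$ for every $L_n$ in its domain.

\begin{thm}\label{thm:growth}
Let $f\colon\bbn\to\bbn\setminus\{0\}$ be nondecreasing and unbounded. The
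following two conditions are necessary for $\cL$ to have an $f$-bounded admissible
teacher, and sufficient for it to have a $7f$-bounded one.
\begin{enumerate}[(i)]
\item Every $L_n$ has a tell-tale in $\cL$ of size at most $f(n)$.
\item Every finite subfamily of $\cL$ has an $f$-bounded admissible teacher.
\end{enumerate}
The same holds with ``non-clashing'' in place of ``admissible''.
\end{thm}

\proof
Necessity follows from the remarks in Section 3. For sufficiency we choose numbers
$0=N_0<N_1<\cdots$ and write $\cF_m=\{L_n:n<N_m\}$. Let $T_m$ be a teacher for
$\cF_{m+1}$ as in (ii), enlarged by the tell-tales from (i). Then $T_m$ is
$2f$-bounded.

\emph{Non-clashing teachers.} Choose the $N_m$ so that $f(N_{m+1})\ge N_m$, and put
$N_{-1}=0$. For $N_m\le n<N_{m+1}$, let $T(L_n)$ consist of
$T_m(L_n)\cup T_{m+1}(L_n)$ and of one element of each nonempty set
$L_n\setminus L_i$ with $i<N_{m-1}$. Its size is at most $4f(n)+N_{m-1}\le5f(n)$.

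Consider $i<n$. If $i\ge N_{m-1}$, then $T$ contains $T_m$ on both $L_i$ and $L_n$,
so they do not clash. If $i<N_{m-1}$ and $T(L_n)\subseteq L_i$, then
$L_n\subsetneq L_i$. Since $T(L_i)$ contains a tell-tale, $T(L_i)\not\subseteq L_n$.

\emph{Admissible teachers.} Suppose that a teacher $T$ and a preference order
$\lhd$ have been defined on $\cF_m$, and that each teaching set contains a
tell-tale. Let $s_m$ be the order of $T$ on $\cF_m$, with $s_0=0$. Choose
$N_{m+1}>N_m$ with $f(N_{m+1})\ge s_m$. Call the members of $\cF_m$ \emph{old} and
those of $\cF_{m+1}\setminus\cF_m$ \emph{new}.

For a new set $L$, let $\hat L$ be the $\lhd$-last old set with
$T(\hat L)\subseteq L$. As $T(\hat L)$ contains a tell-tale, there is an
$x\in L\setminus\hat L$. Put
\[
T(L)=T_m(L)\cup T(\hat L)\cup\{x\},
\]
and insert $L$ into the gap of the old order immediately after $\hat L$. If
$\hat L$ does not exist, put $T(L)=T_m(L)$ and insert $L$ into the gap before all
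old sets. Within each gap, use a preference order for $T_m$.

We check that $L\to_T L'$ implies $L\lhd L'$. This is known if both sets are old.
\begin{description}
\item[Case (i):] $L$ is old and $L'$ is new. Then $\hat{L'}$ exists and is $L$ or a
later old set, so $L\lhd L'$.
\item[Case (ii):] $L$ is new and $L'$ is old. If $\hat L$ does not exist, then $L$
precedes all old sets. Otherwise $T(\hat L)\subseteq L'$, and $L'\ne\hat L$ because
$x\in L'$. So $\hat L\lhd L'$, and hence $L\lhd L'$.
\item[Case (iii):] Both are new. If $\hat L$ exists, then $T(\hat L)\subseteq L'$.
So in any case $L'$ lies in the gap of $L$ or in a later gap. Within one gap,
$T_m(L)\subseteq L'$ gives $L\lhd L'$.
\end{description}
Taking the union over all $m$ yields an admissible teacher for $\cL$.

It remains to bound the sizes. If $L=L_n$ is new at stage $m$, then
$|T(L)|\le2f(n)+1+|T(\hat L)|$, with the last term omitted if $\hat L$ does not
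exist. The set $\hat L$ either lies in $\cF_{m-1}$ or was new at stage $m-1$. In
both cases $|T(\hat L)|\le2f(n)+1+s_{m-1}$. Since $s_{m-1}\le f(N_m)\le f(n)$, we
get $|T(L_n)|\le5f(n)+2\le7f(n)$.\qed

\medskip
\noindent Thus $\cL$ is teachable with $O(f(n))$ examples iff conditions (i) and
(ii) hold with $cf$ in place of $f$, for some constant $c$. This is a first-order
condition on the numbering and on $f$. By Theorem~\ref{thm:nc}, the corresponding
statement for constant $f$ is false, and by Corollary~\ref{cor:borel} no Borel
condition can replace it.

\section{Conclusion}

Table~\ref{tab:summary} collects our classifications. For families of finite
Littlestone dimension, and for teaching sets of any unbounded growth rate,
teachability from positive examples has a first-order characterisation in both
models. For constant bounds and arbitrary families, the quantifier over teachers
cannot be eliminated. Beros, Gao and Zilles \cite{BGZ16} asked whether one-one
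numberings lower the complexity of teachability. For $I_{PB}$ and $I_{NC}$ they do
not, since $\cA_S$ and $\cB_S$ are numbered without repetitions.

Two questions remain open. We have not determined the complexity of
$\NC(\cL)<\infty$ for automatic families, or for families of finite VC dimension.
We also do not know whether the bound $3$ in Theorem~\ref{thm:pb} can be lowered.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
Families & $\PB<\infty$ & $\NC<\infty$\\ \hline\hline
u.r.e. & $\Sigma^1_1$-complete (Thm \ref{thm:pb}) & $\Sigma^1_1$-complete (Thm \ref{thm:nc})\\ \hline
automatic, VC dimension $\le3$ & $\Sigma^1_1$-complete (Thm \ref{thm:pb}) & open\\ \hline
u.r.e., $\Ldim<\infty$ & $\Sigma^0_4$-complete (Thm \ref{thm:sigma4}) & $\Sigma^0_4$-complete (Thm \ref{thm:sigma4})\\ \hline
countable & not Borel (Cor \ref{cor:borel}) & not Borel (Cor \ref{cor:borel})\\ \hline
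\end{tabular}
\smallskip
\caption{The complexity of teachability with a bounded number of positive examples.}
\label{tab:summary}
\end{table}

\end{document}
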